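# Exact Exchange Rate between Time Delays and Neurons in Reservoir Computing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feeding delayed neuron states to the output layer lets a reservoir computer work with fewer neurons, and embedding theory suggests that $q$ neurons with $L$ lags are as good as $qL$ neurons. Here we determine the actual rate of exchange for a linear output layer. For random smooth prediction tasks on a chaotic volume-preserving system, we prove that the best $q$-neuron reservoir with unlimited delays is asymptotically as accurate as the best delay-free reservoir with $Rq$ neurons. The constant $R$ is finite and is given explicitly by the derivative of the dynamics. No reservoir does better, and ordinary tanh networks attain it. For Arnold's cat map and a standard task ensemble, the entire past of a neuron is worth about 2.57 neurons. For every finite number of lags we find the rate within a factor of two, and it is close to $L$ when the delay window is short. We also prove that the trade-off saturates on dissipative, fractal attractors of positive entropy.

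---

Reservoir computing (RC) predicts a dynamical system by driving a fixed recurrent network with its time series and training only a linear output layer [1]. Neurons are expensive, especially in hardware, whereas storing their past states is cheap. Several groups have therefore added delayed states to the output layer and obtained much smaller reservoirs [2–5]. Duan *et al.* [5] explained this by embedding theory. They argued that $q$ neurons with $L$ lags and $qL$ neurons without lags give conjugate reconstructions of the input, so that $qL$ is the effective size of the reservoir. They also advised, on heuristic grounds, keeping the delay window below the Lyapunov time. An embedding, however, only guarantees that some *nonlinear* output layer works. Two questions remain: "How many neurons are the delays of one neuron worth to a linear output layer?" and "Which property of the dynamics sets this number?"

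Earlier theory gives partial answers. The total information processing capacity [6] can grow in proportion to $qL$ [3], but it counts independent functions whether or not they are useful for the tasks at hand. Koltai and Kunde [7] showed that, for a generic measure-preserving map, the delays of one generic observable approximate every task. Positive entropy rules this out, because the Koopman operator then has infinite spectral multiplicity [8]. Hauser and Hölz [9] turned entropy, and Voiculescu's approximation entropy [10], into lower bounds on the size of dictionaries for long-horizon prediction, including delay dictionaries. For a given stationary vector signal, the best $q$ filtered channels are its dynamic principal components [11]. To our knowledge, none of these results gives the error as a function of $q$ and $L$, or a rate of exchange between them.

In this Letter, we find that rate. We give its exact value for unlimited delays, determine it within a factor of two for every finite number of lags, and show that tanh networks attain these values. We then prove a saturation law for general attractors. All proofs are in the Supplemental Information (SI).

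We start with an input $x_{k+1}=\varphi(x_k)$ on a smooth closed connected manifold $\mathcal M\subset\mathbb R^n$ of dimension $D\ge2$. The map $\varphi$ is a $C^\infty$ diffeomorphism that preserves a smooth positive probability measure $\mu$, and its periodic points have measure zero. Its Koopman operator $Uf=f\circ\varphi$ is unitary on $L^2(\mu)$. The standard reservoir is
$$
\mathbf r_k=\tanh(W_{\rm res}\mathbf r_{k-1}+W_{\rm in}x_k+\mathbf b)\in\mathbb R^q. \tag{1}
$$
Under the echo state property, $\mathbf r_k=\Psi(x_k)$ after a transient, so each neuron is an observable $\Psi_i$ of the input. An output layer with $L\le\infty$ lags predicts a quantity $f(x_{k+1})$ from $\mathbf r_k,\dots,\mathbf r_{k-L+1}$. Its least mean squared error is the squared distance from $f$ to
$$
K_L(\Psi)=\overline{\rm span}\{U^{-j}\Psi_i:\ i\le q,\ 1\le j\le L\}.
$$

A reservoir is fixed before its task is known, so we average over tasks. Fix a Riemannian metric with volume $\mu$ and Laplacian $\Delta\ge0$. Let $f$ be the Matérn Gaussian field with covariance $\Gamma=(1+\Delta)^{-s}$, where $s>D/2$. Define
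$$
\mathcal E(q,L)=\inf_{\Psi}\ \mathbb E\,{\rm dist}\big(f,K_L(\Psi)\big)^2, \tag{2}
$$
with the infimum over *all* $q$-tuples in $L^2(\mu)$. Let $\mathcal E^{\tanh}(q,L)\ge\mathcal E(q,L)$ be the infimum over networks (1) with the echo state property.

A lower bound on $\mathcal E$ holds for every architecture and every choice of weights. It also covers noisy or unsynchronized reservoirs whose response is jointly stationary with the input. Indeed, by Jensen's inequality, replacing $\mathbf r_k$ with $\mathbb E[\mathbf r_k\mid x_k]$ cannot increase the error.

Put $\alpha=D/(2s)\in(0,1)$ and $\beta=1/\alpha-1$, and let $V_D$ be the volume of the unit ball in $\mathbb R^D$. Without delays, the best neurons are the first $q$ Laplace eigenfunctions, shifted by one time step. Weyl's law gives
$$
\mathcal E(q,1)\sim Aq^{-\beta},\qquad A=(2\pi)^{-2s}\beta^{-1}V_D^{1/\alpha}.
$$
We therefore define the *exchange rate* $\rho(q,L)$ by $\mathcal E(q,L)=A\,[\rho(q,L)\,q]^{-\beta}$, and $\rho^{\tanh}(q,L)$ likewise. The count of embedding coordinates would predict $\rho=L$.

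The true rate depends on how the dynamics deforms small ripples. A ripple at $x$ with wave vector $\xi$ is transported by the cotangent map
$$
\Phi(x,\xi)=\big(\varphi(x),(D\varphi_x)^{-\top}\xi\big).
$$
Write $|\Phi^k\omega|$ for the length of the unit wave vector $\omega$ after $k$ steps. Write $\langle\cdot\rangle$ for the average over $x\sim\mu$ and a uniform unit $\omega$ at $x$. Define
$$
S(\omega)=\sum_{k\in\mathbb Z}|\Phi^k\omega|^{-2s},\qquad R=\big\langle S^{\alpha-1}\big\rangle^{-1/(1-\alpha)}, \tag{3}
$$
with $\infty^{\alpha-1}=0$.

**Theorem 1.** *Suppose that the largest Lyapunov exponent is positive $\mu$-almost everywhere. Then $R<\infty$ and, as $q\to\infty$,*
$$
\mathcal E(q,\infty)\sim\mathcal E^{\tanh}(q,\infty)\sim A\,(Rq)^{-\beta}.
$$
*The same holds with any number of lags $L(q)\to\infty$.*

Thus unlimited delays leave the exponent of the error unchanged and multiply the number of neurons by exactly $R$. The mechanism is as follows. The task is a sum of wave packets, with variance proportional to $|\xi|^{-2s}$. A neuron tuned to one packet provides, through its delays, the whole $\Phi$-orbit of that packet. Chaos soon stretches the wave vector, so most of the orbit carries almost no task variance. The total variance on the orbit is $S$ times that of the original packet, and the best reservoir assigns one neuron to each of the $q$ most valuable orbits.

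The main difficulty is to prove that no neuron can serve more than one orbit. A wave-packet description is valid only for times of order $\log q$, and the output layer may look arbitrarily far beyond that. We exclude help from such distant times by using the unpredictability of motion along unstable manifolds.

For finitely many lags, no assumption of chaos is needed. Define
$$
R_L=\Big[\frac1L\Big\langle\Big(\sum_{k=0}^{L-1}|\Phi^k\omega|^{-2s}\Big)^{\alpha}\Big\rangle\Big]^{-1/(1-\alpha)}.
$$
Let $e^\Lambda=\sup_x\max(\|D\varphi_x\|,\|D\varphi_x^{-1}\|)$, and let $\bar\lambda$ be the $\mu$-average of the largest Lyapunov exponent.

**Theorem 2.** *For every finite $L$,*
$$
R_L\le\liminf_{q\to\infty}\rho^{\tanh}(q,L)\le\limsup_{q\to\infty}\rho(q,L)\le\min\Big\{L,\ \Big(2-\frac1L\Big)R_L,\ R\Big\}. \tag{4}
$$
*Moreover, $R_L\to R$ as $L\to\infty$, and*
$$
\sum_{j=0}^{L-1}e^{-2s\Lambda j}\le R_L\le R\le\Big[\frac{2(\Lambda+\log 2D)}{\bar\lambda}\Big]^{1/(1-\alpha)}. \tag{5}
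$$

For an isometry, such as a quasiperiodic rotation, $\Lambda=0$ and the rate is exactly $L$. In general it is close to $L$ while $s\Lambda L\ll1$, and it tends to $R$ for long windows.

As an example, take Arnold's cat map on the flat torus, with $\lambda=\log\frac{3+\sqrt5}{2}$ and $s=2$. In the eigenbasis of the map, write $\omega\propto(e^u,e^{-u})$. Then (3) becomes
$$
R=\Big[\frac2\pi\int_0^\lambda\Big(\sum_{k\in\mathbb Z}{\rm sech}^2(2u+2k\lambda)\Big)^{1/2}du\Big]^{-2}\approx2.57 .
$$

The formula also explains why delays help much more for finely sampled flows. If the lags are spaced $\tau$ steps apart, the theorems hold, with the same proofs, with $\Phi^\tau$ in place of $\Phi$. For a chaotic flow sampled with step $\Delta t$, the sum $S$ is then a Riemann sum. Since $\log|\Phi^t\omega|$ has a bounded time derivative,
$$
R=\frac{T_*}{\tau\Delta t}\big(1+O(\tau\Delta t)\big),\qquad
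T_*=\Big\langle\Big(\int_{\mathbb R}|\Phi^t\omega|^{-2s}dt\Big)^{\alpha-1}\Big\rangle^{-1/(1-\alpha)}.
$$
This makes the rule of thumb in [5] precise: no delay window is worth more than $T_*/(\tau\Delta t)$ fully effective lags.

Finally, many systems of interest, including the Lorenz system, are dissipative and live on fractal sets. Let $\varphi$ now be any homeomorphism of a compact set $X\subset\mathbb R^n$ that preserves a Borel probability measure $\mu$. In (2), let $f$ be the Matérn field on $\mathbb R^n$ with spectral density $(1+|\xi|^2)^{-\nu-n/2}$, where $\nu>0$.

**Theorem 3.** *Suppose that $\psi=\varphi^m$ is Lipschitz and has positive Kolmogorov–Sinai entropy, and let $d>0$.*

*(a) If $\limsup_{r\to0}\mu(B(x,r))/r^d<\infty$ almost everywhere, then for all $q$ and all $L\le\infty$,*
$$
\mathcal E(q,L)\ge c\,[\,q\min(L,m)\,]^{-2\nu/d}.
$$
*The constant $c>0$ depends only on $\psi,\mu,\nu,d$.*

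*(b) Suppose also that $\mu(B(x,r))\asymp r^d$ uniformly on ${\rm supp}\,\mu$ for $r\le1$, that periodic points have measure zero, that $\nu<1$, and that $\Lambda_*=\max_{0\le j<m}{\rm Lip}(\varphi^j)<\infty$. Then for large $q$,*
$$
\mathcal E(q,L)\le C\,[\,q\min(L,m)\,]^{-2\nu/d}.
$$
*The constant $C$ depends only on $\mu,\nu,\Lambda_*$.*

The hypothesis of (a) holds for every $d$ below the lower Hausdorff dimension of $\mu$. For a flow sampled with $\Delta t=1/m$, the map $\psi$ is the time-one map, so both constants are independent of $\Delta t$. Under the hypotheses of (b), the effective reservoir size is therefore of order $q\min(L,1/\Delta t)$.

In conclusion, delays replace neurons one for one only while the dynamics preserves the scale of small ripples, and (3) gives their total value. These results concern an ensemble of tasks, unlimited training data and an unregularized output layer. A particular task may be much easier, as the single-neuron example of [5] shows. The lower bounds apply to random reservoirs, but our matching constructions use designed weights, and Theorem 3(b) uses general observables. We have not determined the exact constant at intermediate $L$ or on fractal attractors.

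---

# Supplemental Information

Sections S1–S5 prove Theorems 1 and 2, and Section S6 proves Theorem 3. We complexify $L^2(\mu)$, write $P_K$ for the orthogonal projection onto $K$, and let $c,C$ denote positive constants. The error in (2) equals ${\rm tr}[(1-P_K)\Gamma]$.

## S1. Phase-space density of a subspace

Studying a Koopman operator through its cotangent map follows Faure, Roy and Sjöstrand [12]. The densities below are semiclassical measures [13] of projections.

Put $\hbar=q^{-1/D}/(2\pi)$, so that $(2\pi\hbar)^{-D}=q$. Integrals over $T^*\mathcal M$, and the volume $|B|$ of a subset, refer to the Liouville measure $dx\,d\xi$, which $\Phi$ preserves. Set $a(x,\xi)=|\xi|^{-2s}$ and normalize the error as
$$
e(K)=q^{-1}{\rm tr}\big[(1-P_K)\hbar^{-2s}\Gamma\big].
$$
An error $A(\rho q)^{-\beta}$ corresponds to $e=\beta^{-1}V_D^{1/\alpha}\rho^{-\beta}$.

For real $b\in C_c^\infty(T^*\mathcal M)$, let ${\rm Op}(b)$ be its semiclassical quantization. In charts it has kernel $(2\pi\hbar)^{-D}\int e^{i(y-y')\cdot\eta/\hbar}b(y,\eta)\,d\eta$, with cutoffs. Write $G\approx G'$ if the trace norm of $G-G'$ is $o(q)$. We use the following standard facts [13].

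* $\|{\rm Op}(b)\|\le\sup|b|+o(1)$, the trace norm of ${\rm Op}(b)$ is $O(q)$, and $q^{-1}{\rm tr}\,{\rm Op}(b)\to\int b$.
* ${\rm Op}(b)^*\approx{\rm Op}(b)$ and ${\rm Op}(b){\rm Op}(b')\approx{\rm Op}(bb')$.
* Up to $\approx$, ${\rm Op}(b)$ is independent of the charts, and $U{\rm Op}(b)U^{-1}\approx{\rm Op}(b\circ\Phi)$.
* $F(\hbar^2(1+\Delta))\approx{\rm Op}(F(|\xi|^2))$ for $F\in C_c^\infty(0,\infty)$.

**Lemma 1.** *Every sequence of orthogonal projections $P=P_q$ has a subsequence with a* density *$\kappa:T^*\mathcal M\to[0,1]$, meaning that for all real $b\in C_c^\infty$,*
$$
q^{-1}{\rm tr}[P\,{\rm Op}(b)]\to\int\kappa b,\qquad q^{-1}\|P\,{\rm Op}(b)\|_{\rm HS}^2\to\int\kappa b^2 .
$$
*Densities are additive and monotone in $P$. The projections $1-P$ and $UPU^{-1}$ have densities $1-\kappa$ and $\kappa\circ\Phi$. Along the subsequence,*
$$
\int\kappa\le\liminf q^{-1}{\rm rank}\,P,\qquad \liminf e({\rm ran}\,P)\ge\int(1-\kappa)a. \tag{S1}
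$$

*Proof.* We have $q^{-1}{\rm tr}[P\,{\rm Op}(b^2)]=q^{-1}\|P\,{\rm Op}(b)\|_{\rm HS}^2+o(1)$, which lies in $[0,\int b^2]$ up to $o(1)$. Any $b\ge0$ equals $(\chi\sqrt{b+\delta})^2-\delta\chi^2$, where $\chi$ is a cutoff equal to 1 on its support and $\delta>0$ is arbitrary. So the functionals are asymptotically positive and dominated by Liouville measure. A diagonal argument gives $\kappa$, and the transformation rules follow from the facts above.

The first inequality in (S1) follows from $\|P\,{\rm Op}(b)\|_{\rm HS}^2\le\|{\rm Op}(b)\|^2\,{\rm rank}\,P$ as $b\uparrow1$. For the second, $\hbar^{-2s}\Gamma\ge F(\hbar^2(1+\Delta))$ whenever $0\le F(t)\le t^{-s}$. Let $F\in C_c^\infty(0,\infty)$ increase to $t^{-s}$. ∎

We pass to further subsequences without comment.

## S2. The constants $R_L$ and $R$

If $g>0$ is homogeneous of degree $-2s$ in $\xi$, polar coordinates give
$$
|\{g>t\}|=V_D\langle g^\alpha\rangle t^{-\alpha},\qquad \int\min(t,g)=\frac{V_D\langle g^\alpha\rangle}{1-\alpha}\,t^{1-\alpha}. \tag{S2}
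$$
These formulas also hold with a weight that is homogeneous of degree zero inserted on both sides. Put
$$
a_m=\sum_{k=0}^{m-1}a\circ\Phi^k,\qquad J_m=\frac{|\{a_m>1\}|}{m}=V_DR_m^{\alpha-1},\qquad J=V_DR^{\alpha-1}.
$$

**Lemma 2.** *We have $R_m\to R$, and (5) holds.*

*Proof.* Let $g_k=a_m\circ\Phi^{-k}=\sum_{j=-k}^{m-1-k}a\circ\Phi^j$. By invariance of Liouville measure,
$$
mJ_m=\sum_{k=0}^{m-1}\int_{\{a_m>1\}}\frac{a\circ\Phi^k}{a_m}=\sum_{k=0}^{m-1}\int_{\{g_k>1\}}\frac a{g_k}=V_D\sum_{k=0}^{m-1}\langle g_k^{\alpha-1}\rangle .
$$
On unit covectors, $1\le\sum_{j<m}e^{-2s\Lambda j}\le g_k\le S$. Also $g_k\to S$ as $k$ and $m-k$ tend to infinity. This proves the first two inequalities of (5) and, by dominated convergence, the limit.

For the last inequality, fix $x$. The fiber of $\{a_m>1\}$ over $x$ contains the ellipsoids $E_k=(D\varphi^k_x)^\top\{|\xi|<1\}$ for $k<m$. Each has volume $V_D$, and its longest semiaxis is $\ell_k=\|D\varphi_x^k\|$. The fraction of $E_k$ inside the ball of radius $\ell$ is at most $(2V_{D-1}/V_D)\ell/\ell_k\le D\ell/\ell_k$.

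Set $k_0=0$, and let $k_{i+1}$ be the first later time with $\ell_{k_{i+1}}\ge2D\ell_{k_i}$. Then $\ell_{k_{i+1}}\le2De^\Lambda\ell_{k_i}$, so at least $\log\ell_{m-1}/(\Lambda+\log2D)$ of these times precede $m$. Each of the corresponding ellipsoids adds volume at least $V_D/2$ to the union of the earlier ones. Integrating over $x$ and letting $m\to\infty$ gives $J\ge V_D\bar\lambda/[2(\Lambda+\log2D)]$. ∎

We will also use the following implication, obtained by taking $t=(J'/v)^{1/\alpha}$:
$$
tv+e\ge\frac{J't^{1-\alpha}}{1-\alpha}\ \text{ for all }t>0\quad\Longrightarrow\quad e\ge\beta^{-1}(J')^{1/\alpha}v^{-\beta}. \tag{S3}
$$

## S3. Lower bound on the error for finitely many lags

Take any sequence of reservoirs, let $K=K_L(\Psi)$, and pass to a subsequence along which $e(K)$ tends to its lower limit $e$. Let $\kappa$ be the density of $P_K$.

The space $\sum_{k=0}^{m-1}U^kK$ has dimension at most $q(L+m-1)$. Its density $\kappa'$ therefore satisfies $\int\kappa'\le L+m-1$, and $\kappa'\ge\kappa\circ\Phi^k$ for $0\le k<m$. By (S1),
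$$
me\ge\sum_{k=0}^{m-1}\int(1-\kappa\circ\Phi^k)\,a\circ\Phi^k\ge\int(1-\kappa')a_m .
$$
Hence, for every $t>0$,
$$
t(L+m-1)+me\ge\int\big[t\kappa'+(1-\kappa')a_m\big]\ge\int\min(t,a_m)=\frac{mJ_mt^{1-\alpha}}{1-\alpha}.
$$
Now (S3) gives $\limsup\rho(q,L)\le R_m(L+m-1)/m$. Taking $m=1$, $m=L$ and $m\to\infty$ proves the last inequality of (4).

## S4. Lower bound on the error for unlimited lags

The first lemma is a classical fact about spectral multiplicity. The proof is a dimension count as in [10].

**Lemma 3.** *Let $U$ be unitary, and let $K$ be the closed span of $\{U^kg_i:k\in\mathbb Z,\ i\le q\}$. If the spaces $U^k\mathcal W$, $k\in\mathbb Z$, are mutually orthogonal, then ${\rm tr}(P_KP_{\mathcal W})\le q$.*

*Proof.* Let $K_N$ be the span over $|k|\le N$, and let $w_1,\dots,w_l\in\mathcal W$ be orthonormal. For $|j|\le N'$, the vectors $U^jw_i$ are orthonormal and $U^jK_N\subset K_{N+N'}$. Therefore
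$$
(2N'+1)\sum_i\|P_{K_N}w_i\|^2\le\sum_{i,j}\|P_{K_{N+N'}}U^jw_i\|^2\le q(2N+2N'+1).
$$
Let $N'\to\infty$, then $N\to\infty$, and then take the supremum over $w_1,\dots,w_l$. ∎

Assume now the hypothesis of Theorem 1. Regular subdivision of a fixed triangulation gives, for each small $\varepsilon$, a partition $\mathcal P$ of $\mathcal M$ into cells of diameter at most $\varepsilon$ and measure at least $c\varepsilon^D$, such that
$$
\mu\{x:{\rm dist}(x,\mathcal M\setminus\mathcal P(x))\le u\varepsilon\}\le Cu\qquad(u>0). \tag{S4}
$$
Let $Q_t$ be conditional expectation given the cells $\mathcal P(\varphi^jx)$ for all $j\le t$. These projections increase with $t$, and $UQ_tU^{-1}=Q_{t+1}$. Lemma 3 thus applies to $\mathcal W={\rm ran}(Q_0-Q_{-1})$. Define
$$
\gamma(T,\varepsilon)=\sum_{Y\in\mathcal P}\|Q_{-T}1_Y\|^2 .
$$
This is the mean conditional probability of the present cell, given all cells visited at least $T$ steps earlier.

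**Lemma 4.** $\lim_{T\to\infty}\limsup_{\varepsilon\to0}\gamma(T,\varepsilon)=0$.

*Proof.* Pesin theory [14, 15] provides a measurable partition $\zeta$, with conditional measures $\mu_x$, that has the following properties for almost every $x$.

* The atom $\zeta(x)$ lies in the unstable manifold of $x$, an immersed $C^1$ submanifold of dimension $d_u(x)\ge1$. It contains an intrinsic ball $B^u(x,r(x))$ with $r(x)>0$.
* For $y$ in this ball and $j\ge0$, ${\rm dist}(\varphi^{-j}x,\varphi^{-j}y)\le H(x)e^{-\chi(x)j}\,{\rm dist}^u(x,y)$, where $H(x)<\infty$ and $\chi(x)>0$.
* The measure $\mu_x$ is absolutely continuous with respect to volume on the unstable manifold.

By the density theorem for rectifiable measures [16], for almost every $x$ both $\mu_x(B(x,r))/r^{d_u}$ and $\mu_x(B^u(x,r))/r^{d_u}$ converge to the same positive finite limit as $r\to0$.

Refine $\zeta$ by the cells $\mathcal P(\varphi^{-j}x)$, $j\ge T$. Call the result $\zeta'$, with conditional measures $\mu'_x$. Conditioning on a finer partition increases $L^2$ norms, so $\gamma\le\int\mu'_x(\mathcal P(x))\,d\mu(x)$.

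Fix $N>1$. Choose constants $H,\chi,r_0>0$ so that $H(x)\le H$, $\chi(x)\ge\chi$ and $r(x)\ge r_0$ outside a set of measure $1/N$. Suppose that $x$ is outside that set and $N\varepsilon<r_0$. Then $\zeta'(x)\supset B^u(x,N\varepsilon)$, unless some $\varphi^{-j}x$ with $j\ge T$ lies within $HNe^{-\chi j}\varepsilon$ of another cell. By (S4) and invariance of $\mu$, this exception has measure at most $CHN\sum_{j\ge T}e^{-\chi j}$.

When the inclusion holds, $\zeta'(x)$ has positive $\mu_x$-measure, and $\mu'_x$ is the normalized restriction of $\mu_x$ to it. Hence
$$
\mu'_x(\mathcal P(x))\le\frac{\mu_x(B(x,\varepsilon))}{\mu_x(B^u(x,N\varepsilon))}.
$$
The right side tends to $N^{-d_u(x)}\le1/N$. Dominated convergence gives
$$
\limsup_{\varepsilon\to0}\gamma(T,\varepsilon)\le\frac2N+CHN\sum_{j\ge T}e^{-\chi j}.
$$
Let $T\to\infty$ and then $N\to\infty$. ∎

The next lemma says that one neuron serves at most one orbit.

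**Lemma 5.** *For each $q$, let $K$ be the closed span of the two-sided $U$-orbits of $q$ functions, and let $\kappa$ be a density of $P_K$. Then $\kappa\circ\Phi=\kappa$. If $B$ is measurable and the sets $\Phi^kB$, $k\in\mathbb Z$, are disjoint, then $\int_B\kappa\le1$.*

*Proof.* Invariance holds because $P_K$ commutes with $U$. By monotone convergence, we may assume that $B$ is bounded. Fix $\delta>0$ and $b\in C_c^\infty$ with $0\le b\le1$ and $b=1$ on $B$. Take $\varepsilon=\theta\hbar$, and let $\Pi$ be conditional expectation given $\mathcal P$.

By Plancherel's theorem in charts, the kernel $k$ of ${\rm Op}(b)$ satisfies $\|\nabla_xk(x,\cdot)\|_{L^2}\le C\hbar^{-1-D/2}$. Consequently,
$$
q^{-1}\|(1-\Pi){\rm Op}(b)\|_{\rm HS}^2\le C\theta^2 .
$$
We also have
$$
q^{-1}\|Q_{-T}\Pi\|_{\rm HS}^2=q^{-1}\sum_Y\frac{\|Q_{-T}1_Y\|^2}{\mu(Y)}\le C\theta^{-D}\gamma(T,\varepsilon).
$$
Let $w$ be the density of $Q_0$. Then $Q_t$ has density $w\circ\Phi^t$, which increases with $t$. Since $Q_0\ge\Pi$, the two estimates give
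$$
\int_B(1-w)\le C\theta^2,\qquad \int_Bw\circ\Phi^{-T}\le C\theta^2+C\theta^{-D}\limsup_{\varepsilon\to0}\gamma(T,\varepsilon).
$$
Choose $\theta$ small and then, by Lemma 4, choose $T$ so that both integrals are at most $\delta$.

Put $\Omega=\bigcup_{k=0}^{m-1}\Phi^{-k}B$ and $Q=Q_{m-1}-Q_{-T}$. The density of $Q$ is $w_Q=w\circ\Phi^{m-1}-w\circ\Phi^{-T}$. By monotonicity,
$$
\int_\Omega(1-w_Q)=\sum_{k=0}^{m-1}\int_B\big(1-w\circ\Phi^{m-1-k}+w\circ\Phi^{-T-k}\big)\le2m\delta .
$$
Lemma 3 gives $\|P_KQ\|_{\rm HS}^2\le q(m+T)$. For any $b'\in C_c^\infty$ with $0\le b'\le1$,
$$
\|P_K{\rm Op}(b')\|_{\rm HS}\le\|P_KQ\|_{\rm HS}\,\|{\rm Op}(b')\|+\|(1-Q){\rm Op}(b')\|_{\rm HS}.
$$
Divide by $\sqrt q$, pass to the limit, and let $b'\to1_\Omega$ in $L^2$. Since $\int_\Omega\kappa=m\int_B\kappa$, we obtain
$$
\Big(m\int_B\kappa\Big)^{1/2}\le(m+T)^{1/2}+(2m\delta)^{1/2}.
$$
Divide by $\sqrt m$, let $m\to\infty$, and then let $\delta\to0$. ∎

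*Proof of the lower bound in Theorem 1.* Replacing $K_\infty(\Psi)$ with the two-sided span can only decrease the error. Let $e$ be the lower limit of the resulting normalized errors, and let $\kappa$ be a density along a subsequence that attains it.

Put $\hat a=\sum_{k\in\mathbb Z}a\circ\Phi^k$. On each orbit in the invariant set $\{\hat a<\infty\}$, the function $a$ tends to zero in both time directions. There is thus a first point at which $a$ is maximal. These points form a measurable set $B$ whose iterates partition $\{\hat a<\infty\}$. By (S1) and Lemma 5,
$$
t+e\ge\int_B\big[t\kappa+(1-\kappa)\hat a\big]\ge\int_B\min(t,\hat a)=\int_{\{\hat a<\infty\}}\frac a{\hat a}\min(t,\hat a)=\frac{Jt^{1-\alpha}}{1-\alpha}.
$$
The last step uses (S2) with weight $a/\hat a=1/S$. By (S3), $\limsup\rho(q,\infty)\le R$, and $R<\infty$ by Lemma 2. ∎

## S5. Optimal tanh reservoirs

Given a finite family $\mathcal H$ of open half-spaces of $\mathbb R^n$, call a function *admissible* if it has the form $1_Ge^v$, where

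* $G$ is an intersection of members of $\mathcal H$ and complements of members;
* $v$ is an affine function plus a linear combination of indicators of members of $\mathcal H$.

**Lemma 6.** *Let $g_1,\dots,g_N$ be admissible. There are networks (1) with $N+|\mathcal H|+n+1$ neurons and $W_{\rm res}^2=0$ whose observables linearly approximate all the $U^{-1}g_i$ arbitrarily well in $L^2(\mu)$. These networks have the echo state property.*

*Proof.* One neuron is a nonzero constant. A first group of $|\mathcal H|+n$ neurons receives only the input. For a half-space $\{\ell>0\}$, we have $\tanh(M\ell-\sqrt M)\to2\cdot1_{\{\ell>0\}}-1$ pointwise as $M\to\infty$. For a coordinate $x_i$, we have $M\tanh(x_i/M)\to x_i$. So every allowed exponent $v$ is a bounded pointwise limit of affine combinations of this group.

A second group of $N$ neurons receives only the first group, one time step later. For bounded $v$,
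$$
\tfrac12e^{2M}\big[1+\tanh(v/2-M)\big]\to e^v
$$
uniformly. The factor $1_G$ is obtained by subtracting from $v$ large multiples of the indicators of the excluded sides. The time step accounts for $U^{-1}$. The initial state is forgotten after two steps. ∎

A *patch* is a set $G=\{x\in\mathcal M\cap O:y(x)\in(-\sigma,\sigma)^D\}$. Here $O\subset\mathbb R^n$ is an open box, and $y:\mathbb R^n\to\mathbb R^D$ is affine and maps $\mathcal M\cap O$ diffeomorphically onto a neighborhood of $[-\sigma,\sigma]^D$. Every point of $\mathcal M$ is the center of arbitrarily small patches.

**Lemma 7.** *Fix $v_0>0$ and an integer $r\ge s$. For large $q$ there is a space $Z$, spanned by at most $v_0q$ admissible functions with $|\mathcal H|=o(q)$, such that ${\rm dist}(u,Z)\le C\hbar^r\|u\|_{H^r}$ for all $u\in H^r(\mathcal M)$.*

*Proof.* Cover $\mathcal M$ by finitely many patches, and split $u$ by a subordinate partition of unity. Divide each coordinate cube into $k^D$ equal cubes, where $k$ is a small multiple of $1/\hbar$. On each small cube, take the functions $e^{t\cdot y}$ with $t\in\{0,\dots,r-1\}^D$, extended by zero. They are admissible, and they use $O(k)$ half-spaces in total. Their span contains all piecewise polynomials of degree less than $r$ in the coordinates $(e^{y_1},\dots,e^{y_D})$. The Bramble–Hilbert lemma [17] gives the estimate. ∎

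A *tile* is a set $\mathcal T=\{(x,\eta\cdot dy):x\in G,\ \eta\in I_1\times\dots\times I_D\}$. Here $G$ is a patch, and each $I_j=-I_j$ is a finite union of bounded open intervals.

**Lemma 8.** *For each tile $\mathcal T$ there is a space $V$, spanned by at most $(|\mathcal T|+o(1))q$ admissible functions with $|\mathcal H|=o(q)$, such that every density of $P_V$ equals 1 almost everywhere on $\mathcal T$.*

*Proof.* Divide $(-\sigma,\sigma)$ into equal intervals of length comparable to $\hbar^{3/2}$. Let $Y_j$ be spanned by $1$ and by the piecewise averages of $\cos(\pi ky_j/\sigma)$ and $\sin(\pi ky_j/\sigma)$, for the integers $k$ with $\pi\hbar k/\sigma\in I_j$. Set $V=1_G\cdot(Y_1\otimes\dots\otimes Y_D)$. Then
$$
\dim V\le\prod_j\Big(\frac{2\sigma|I_j|}{2\pi\hbar}+O(1)\Big)=(|\mathcal T|+o(1))q .
$$
Since $Y_j$ contains the constants, it has a basis of positive step functions. A product of such functions is the exponential of a sum of step functions, so $V$ has an admissible basis. The number of half-spaces is $O(\hbar^{-3/2})$, which is $o(q)$ because $D\ge2$.

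Take $b=b_1(y)b_2(\eta)$, compactly supported in $\mathcal T$. Up to $\approx$, ${\rm Op}(b)$ has kernel
$$
b_1(y)\chi(y')(2\pi\hbar)^{-D}\int e^{i(y-y')\cdot\eta/\hbar}b_2(\eta)\,d\eta,
$$
where $\chi$ is a cutoff in the cube. For fixed $y'$, this function of $y$ is supported in the cube and has norm $O(\hbar^{-D/2})$. Because $\hat b_1$ decays rapidly, its Fourier coefficients at frequencies outside $\hbar^{-1}\prod_jI_j$ have total $\ell^2$ norm $O(\hbar^\infty)$.

By Poincaré's inequality, piecewise averaging changes the remaining trigonometric polynomial by a relative amount $O(\hbar^{1/2})$, and the result lies in $V$. Integrating over $y'$ gives $\|(1-P_V){\rm Op}(b)\|_{\rm HS}^2=o(q)$. Hence $\int(1-\kappa)b^2=0$ for all such $b$. ∎

Let $e^{\tanh}(q,L)$ denote the normalized version of $\mathcal E^{\tanh}(q,L)$.

**Lemma 9.** *Let $L<\infty$. Let $B\subset T^*\mathcal M$ be measurable and symmetric under $\xi\mapsto-\xi$, with $|B|<1$. Then*
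$$
\limsup_{q\to\infty}e^{\tanh}(q,L)\le\mathcal R(B):=\int_{T^*\mathcal M\setminus\bigcup_{j=0}^{L-1}\Phi^jB}a .
$$

*Proof.* Put $v_0=(1-|B|)/3$ and take $Z$ from Lemma 7. Fix $\theta\in(0,1)$. Choose $F\in C_c^\infty(0,\infty)$ with $0\le F(t)\le t^{-s}$, and with equality on $[\theta^2,\theta^{-2}]$.

At any $(x_0,\xi_0)$ with $\xi_0\ne0$, we can choose the affine chart $y$ so that $y(x_0)=0$ and $\xi_0=dy_D$. Take $I_j=(-\sigma,\sigma)$ for $j<D$, and $I_D=\{t:\big||t|-1\big|<\sigma\}$. As $\sigma\to0$, these tiles shrink to $(x_0,\pm\xi_0)$ with bounded eccentricity. Apply Vitali's covering theorem in the quotient by $\pm$. It gives finitely many tiles, of total volume less than $|B|+v_0$, that cover $\Phi^{-2}B$ up to volume $\theta/(L\sup F)$.

Let $V$ be the sum of their spaces from Lemma 8, and set
$$
K'=U^{-2}\Big(Z+\sum_{j=0}^{L-1}U^{-j}V\Big).
$$
The space $Z+V$ is spanned by at most $(1-v_0+o(1))q$ admissible functions, using $o(q)$ half-spaces. For large $q$, Lemma 6 therefore gives $q$-neuron networks whose spaces $K_L(\Psi)$ approximate a basis of $K'$ arbitrarily well.

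Let $\Delta u_j=\lambda_ju_j$ be an orthonormal eigenbasis, and put $t_j=\hbar^2(1+\lambda_j)$. Dominated convergence at fixed $q$ gives
$$
e^{\tanh}(q,L)\le e(K')=q^{-1}\sum_jt_j^{-s}\,{\rm dist}(u_j,K')^2 .
$$
We split the sum into three parts.

* There are $O(\theta^Dq)$ terms with $t_j<\theta^2$ when $q$ is large. Since $U^2$ is bounded on $H^r$, Lemma 7 bounds each by $Ct_j^{r-s}\le C$. They contribute $O(\theta^D)$.
* By Weyl's law, the terms with $t_j>\theta^{-2}$ contribute $O(\theta^{2s-D})$.
* The remaining terms contribute at most $q^{-1}{\rm tr}[(1-P_{K'})F(\hbar^2(1+\Delta))]$. Every density of $P_{K'}$ equals 1 on $\Phi^{j+2}\mathcal T$, for each chosen tile $\mathcal T$ and $0\le j<L$. So the upper limit of this part is at most $\mathcal R(B)+\theta$.

The implied constants do not depend on $\theta$. Let $\theta\to0$. ∎

*Completion of the proofs of Theorems 1 and 2.* By (S2), the bounded function $p(x)=\int_{T_x^*\mathcal M}\min(1,a_L)\,d\xi$ satisfies $\int p\,d\mu=LJ_L/(1-\alpha)$.

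Take a Rokhlin tower of height $NL$ whose complement has measure less than $1/N$. For some residue $i$, the levels congruent to $i$ modulo $L$ carry at most $1/L$ of $\int p\,d\mu$. Let $E$ consist of those levels, the bottom $L$ levels, and the complement of the tower. Then $\bigcup_{j=0}^{L-1}\varphi^jE=\mathcal M$ and
$$
\int_Ep\,d\mu\le\frac{J_L}{1-\alpha}+\frac{2\sup p}{N}.
$$

Let $B=\{(x,\xi):x\in E,\ a_L(x,\xi)>1\}$. Every point outside $\bigcup_{j<L}\Phi^jB$ is the image, under some $\Phi^j$ with $0\le j<L$, of a point over $E$ at which $a_L\le1$. Hence $|B|+\mathcal R(B)\le\int_Ep\,d\mu$. The weighted arithmetic–geometric mean inequality gives
$$
|B|^{1-\alpha}\,\mathcal R(B)^\alpha\le(1-\alpha)^{1-\alpha}\alpha^\alpha\int_Ep\,d\mu .
$$
Dilations in $\xi$ commute with $\Phi$ and leave the left side unchanged. Dilate $B$ to volume $1-1/N$, apply Lemma 9, and let $N\to\infty$. This yields
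$$
\limsup e^{\tanh}(q,L)\le\beta^{-1}J_L^{1/\alpha},
$$
which is the first inequality of (4). Together with Sections S2 and S3, this proves Theorem 2.

The errors decrease with $L$, and $R_L\to R$. So $\liminf\rho^{\tanh}(q,L(q))\ge R$ whenever $L(q)\to\infty$, and also for $L=\infty$. Together with Section S4, this proves Theorem 1. ∎

## S6. General attractors

*Proof of Theorem 3(a).* Put $q'=q\min(L,m)$. The space $K_L(\Psi)$ lies in the closed span $K$ of the two-sided $\psi$-orbits of $q'$ functions. Write $P=P_K$.

Fix a small $u>0$. Let $\mathcal P$ be the partition of $X$ by a grid of cubes of side $\varepsilon\le1$. By averaging over translations of the grid, we may assume that the points within $u\varepsilon$ of its faces have measure at most $2nu$. Define $Q_t$ as in Section S4, using $\psi$, and put $Q=Q_0-Q_{-1}$.

Let $p_Y=Q_{-1}1_Y$ and $\pi_0=\int(1-\max_Yp_Y)\,d\mu$. Given the previous cube, at most $N_0=(\sqrt n\,{\rm Lip}\,\psi+2)^n$ cubes are possible. Fano's inequality gives
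$$
h_\mu(\psi,\mathcal P)\le-\pi_0\log\pi_0-(1-\pi_0)\log(1-\pi_0)+\pi_0\log N_0 .
$$
As $\varepsilon\to0$, the left side tends to $h_\mu(\psi)>0$, for any choice of translations [18]. So there is $c_0>0$, independent of $u$, such that for all small $\varepsilon$,
$$
\sum_Y\|Q1_Y\|^2=1-\int\sum_Yp_Y^2\,d\mu\ge\pi_0\ge16c_0^2 . \tag{S5}
$$

By Lemma 3, $PQP$ is a positive contraction of trace at most $q'$. Its diagonal entries in the orthonormal system $1_Y/\sqrt{\mu(Y)}$ lie in $[0,1]$ and sum to at most $q'$. Therefore $\sum_Y\|QP1_Y\|^2$ is at most the total measure of the $q'$ heaviest cubes.

By hypothesis, outside a set of measure $c_0^2/2$ we have $\mu(B(x,r))\le Cr^d$ for all $r>0$. The $q'$ heaviest cubes thus have measure at most $c_0^2/2+Cq'\varepsilon^d$. This is at most $c_0^2$ if $\varepsilon=c_1(q')^{-1/d}$ with $c_1$ small. Combining this with (S5),
$$
\Big(\sum_Y\|(1-P)1_Y\|^2\Big)^{1/2}\ge\Big(\sum_Y\|Q1_Y-QP1_Y\|^2\Big)^{1/2}\ge3c_0 .
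$$

Let $\chi_Y$ be rescaled copies of one smooth bump with values in $[0,1]$, supported in the corresponding cubes and equal to 1 at distance more than $u\varepsilon$ from their faces. If $2nu\le c_0^2$, then $\sum_Y\|(1-P)\chi_Y\|^2\ge4c_0^2$.

Up to a constant factor, the task covariance is $\iota\iota^*$, where $\iota:H^{\nu+n/2}(\mathbb R^n)\to L^2(\mu)$ is restriction. The bumps have disjoint supports. Scaling at integer orders and interpolating gives
$$
\Big\|\sum_Yz_Y\chi_Y\Big\|^2_{H^{\nu+n/2}}\le C\varepsilon^{-2\nu}\sum_Y|z_Y|^2 .
$$
It follows that
$$
\|(1-P)\iota\|_{\rm HS}^2\ge C^{-1}\varepsilon^{2\nu}\sum_Y\|(1-P)\chi_Y\|^2\ge c\,(q')^{-2\nu/d}.\qquad∎
$$

*Proof of Theorem 3(b).* Put $\ell=\min(L,m)$. By Rokhlin's lemma and inner regularity, there is a compact $E\subset{\rm supp}\,\mu$ such that $E,\varphi E,\dots,\varphi^{\ell-1}E$ are disjoint and the remainder $E'$ of ${\rm supp}\,\mu$ has measure at most $\ell^{-2\nu/d}$.

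The measure of the $r$-neighborhood of $E$ tends to $\mu(E)\le1/\ell$ as $r\to0$. By the regularity of $\mu$, for small $\varepsilon$ the set $E$ meets at most $C\varepsilon^{-d}/\ell$ grid cubes of side $\varepsilon$. Likewise, $E'$ meets at most $C\varepsilon^{-d}/\ell$ grid cubes of side $\ell^{1/d}\varepsilon$. Take as observables the functions $U1_Y$, where $Y$ runs over the resulting pieces of $E$ and $E'$. There are at most $q$ of them if $\varepsilon$ is a suitable constant times $(q\ell)^{-1/d}$.

The space $K_L(\Psi)$ then contains the indicators of a partition of ${\rm supp}\,\mu$. Its cells have diameter at most $\sqrt n\,\Lambda_*\varepsilon$ in the tower, and at most $\sqrt n\,\ell^{1/d}\varepsilon$ in $E'$. For $\nu<1$ we have $\mathbb E|f(x)-f(y)|^2\le C|x-y|^{2\nu}$. Approximating $f$ by its averages on the cells gives
$$
\mathcal E(q,L)\le C(\Lambda_*\varepsilon)^{2\nu}+C\mu(E')(\ell^{1/d}\varepsilon)^{2\nu}\le C'(q\ell)^{-2\nu/d}.\qquad∎
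$$
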